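# The Limit of Substructure Pooling: A Sharp Degree Threshold for SGOOD on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** SGOOD represents a graph by partitioning it into connected substructures and passing messages on the resulting super graph. Its advantage over 1-WL was argued on 2-regular graphs. We determine how far any choice of substructures can extend this advantage on random regular graphs. Let $G$ be a uniformly random $d$-regular graph on $n$ nodes without node features, where $3\le d=o(n)$. With injective message passing of sufficient depth, the best probability of recovering $G$ up to isomorphism from its embedding is

$$\min\{1,\ e^{\lambda}-1\}+o(1),\qquad \lambda=nd\Big/\binom{2d-2}{d-1}.$$

This probability falls from one to zero at $d=\frac12\log_2n+\frac34\log_2\log_2n+O(1)$. The upper bound covers every rule for choosing connected substructures, including randomized and computationally unbounded rules. When $\lambda\to\infty$, a polynomial-time rule with a fixed random seed attains the bound by contracting one edge.

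## 1 Introduction

Graph-level models often summarize molecules, proteins and social networks through their substructures. SGOOD, proposed by Ding et al. [1] for out-of-distribution (OOD) detection, is one such model. An *extractor* partitions the input into connected substructures. One message-passing network encodes the nodes, and a second encodes the super graph obtained by contracting the substructures. Ding et al. show that the model retains the power of the Weisfeiler–Leman test (1-WL). To show that it is strictly stronger, they argue that it separates all non-isomorphic 2-regular graphs.

The extractor is an interchangeable component, so a failure of modularity clustering, or of any other particular method, does not limit the architecture. A better extractor could even solve graph isomorphism and signal the answer through its partition. This raises the question of the degrees $d$ for which *some* extractor lets SGOOD identify $d$-regular graphs.

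We answer this question for random regular graphs of sublinear degree, as summarized in Table 1. Contracting an edge forgets which of its $2d-2$ neighbors belonged to which end, leaving $\frac12\binom{2d-2}{d-1}$ possibilities. On the other hand, the extractor has $nd/2$ edges to choose from, and its choice carries information. The parameter $\lambda$ is the ratio of the second number to the first. Contracting $j$ edges provides $\lambda^j/j!$ embeddings per input graph, and all larger substructures together provide a negligible number.

**Table 1.** Best recovery probability for featureless random $d$-regular graphs, $3\le d=o(n)$.

| Regime | Recovery probability | Extractor |
|---|---|---|
| $\lambda\to\infty$ | $1-o(1)$ | one edge, polynomial time |
| $\lambda\ge\ln2$ | $1-o(1)$ | a matching |
| $\lambda<\ln2$ | $e^\lambda-1+o(1)$ | a matching |
| $\lambda\to0$ | $o(1)$ | every extractor fails |

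For featureless regular graphs, this paper contributes the following.

- We find the optimal recovery probability over all extractors, including inside the critical window (Theorem 3.1).
- We construct an efficient extractor, invariant under relabeling, for $\lambda\to\infty$ (Theorem 3.8).
- We show that when $\lambda\to0$ and $d=o(n)$, every task-agnostic extractor performs at chance on a random ID/OOD labeling (Corollary 4.1).
- We show that for each sufficiently large constant $d$, no extractor separates all $d$-regular graphs (Corollary 4.2).

## 2 Preliminaries

Let $\mathcal G$ be the set of simple $d$-regular graphs on $[n]$, where $nd$ is even. All nodes have the same initial feature. Write

$$m=\frac{nd}2,\qquad B=\frac12\binom{2d-2}{d-1},\qquad \lambda=\frac mB,\qquad N=\frac{|\mathcal G|}{n!}.$$

Under the uniform distribution, each isomorphism class has probability at most $1/N$, with equality for asymmetric graphs. We use $\log$ for base 2 and "whp" for probability $1-o(1)$.

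**Substructures and Embeddings.** A *connected partition* $P$ of $G$ divides its nodes into parts that induce connected subgraphs. The super graph $G/P$ has one node for each part, labeled by the size of that part. Two parts are adjacent if an edge joins them. We identify a matching with the partition into its edges and the remaining singletons.

Let $\operatorname{emb}(G,P)$ be the 1-WL type of $G/P$, that is, its color histograms in all rounds. This is the information available to SGOOD on $\mathcal G$. Indeed, the first network gives every node the same vector, so pooling records only the size of each part. The second network computes a function of $\operatorname{emb}(G,P)$, and this function is injective if its layers and readout are injective and its depth is sufficient [2].

**Recovery.** An *extractor* assigns a connected partition to every graph. It may use randomness, node names and unlimited time. Let $\rho(n,d)$ be the maximum, over extractors and decoders $D$, of

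$$\Pr\big[D(\operatorname{emb}(G,P))\cong G\big],\qquad G\text{ uniform in }\mathcal G.$$

A deterministic extractor is *equivariant* if it commutes with relabeling. It *identifies* $G$ if no non-isomorphic graph in $\mathcal G$ receives the same embedding.

**Random Regular Graphs.** We use a standard switching bound [3].

**Lemma 2.1.** *If $d+1\le n/8$ and $F$ is a graph on $[n]$ with at most $dn/8$ edges, then $\Pr[F\subseteq G]\le(2d/n)^{|E(F)|}$.*

*Proof.* Fix an edge $uv$ of $F$ and put $F'=F-uv$. Given $G\supseteq F$, choose an oriented edge $xy$ of $G$ outside $F'$, with $x$ outside the closed neighborhood of $u$ and $y$ outside that of $v$. There are at least $dn-2|E(F')|-2d(d+1)\ge dn/2$ choices. Replacing $uv,xy$ by $ux,vy$ gives a graph of $\mathcal G$ containing $F'$, and each such graph arises at most $d^2$ times. The claim follows by induction. ∎

For $3\le d\le\log^2n$ and fixed $c,j$, the following therefore hold whp.

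- **(R1)** No subgraph on at most $c$ nodes has more edges than nodes.
- **(R2)** Every nonempty set of $k\le n^{0.995}$ nodes spans fewer than $1.1k$ edges.
- **(R3)** If $j$ edges are chosen independently and uniformly, they lie at distance more than $c$ from each other and from all cycles of length at most $c$.

The expected number of violations is $d^{O(1)}/n$ for (R1), and at most $\sum_k\big(e^{2.1}d^{1.1}(k/n)^{0.1}\big)^k=o(1)$ for (R2). For (R3), the expected number of $k$-cycles is at most $(2d)^k$, and balls of bounded radius have $d^{O(1)}$ nodes.

We also use these published facts.

- A random $d$-regular graph is whp asymmetric for $3\le d\le\log n$ [4], and whp connected for $3\le d=o(n)$ [5].
- For $d=o(n^{1/3})$, a uniform pairing of the $dn$ half-edges is simple with probability $e^{(1-d^2)/4+o(1)}$. Conditioned on being simple, it is uniform on $\mathcal G$ [6].
- A hypergeometric variable of variance $v$ is a sum of independent Bernoulli variables [7], so it takes each value with probability $O(v^{-1/2})$.

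## 3 The Degree Threshold

**Proof Overview.** Section 3.1 counts the super graphs that any extractor can produce from typical inputs. Section 3.2 shows that after a few random contractions, 1-WL determines the whole super graph. Section 3.3 assigns different super graphs to as many inputs as the count permits.

**Theorem 3.1.** *For $3\le d=o(n)$,*

$$\rho(n,d)=\min\{1,\ e^\lambda-1\}+o(1).$$

*This value is attained by an equivariant extractor that only contracts a matching. The upper bound still holds if, whenever some part has at least two nodes, the decoder receives the entire unlabeled super graph with all part sizes and all edge counts within and between parts.*

*Proof.* The upper bound is trivial for $\lambda>1$. For $\lambda\le1$, Lemma 3.2 shows that, outside a set of inputs of probability $o(1)$, the decoder sees at most $(e^\lambda-1+o(1))N$ different values. Each value is decoded to one isomorphism class, which has probability at most $1/N$. Lemma 3.7 gives the matching lower bound. ∎

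By Stirling's formula, $\lambda=\Theta(1)$ exactly when $d=\frac12\log n+\frac34\log\log n+O(1)$. In this range, increasing $d$ by one divides $\lambda$ by $4+o(1)$.

### 3.1 Counting Super Graphs

The *summary* $\sigma$ of a partitioned graph records the part sizes and the edge counts within and between parts, up to reordering the parts. It determines the embedding. Let $\operatorname{Aut}\sigma$ be the group of permutations of the parts that preserve these data.

**Lemma 3.2.** *Suppose $\lambda\le1$ and $d=o(n)$. There is an isomorphism-closed set of typical graphs, of probability $1-o(1)$, whose connected partitions other than the all-singleton partition have at most $(e^\lambda-1+o(1))N$ summaries in total. The same bound holds after adding the single embedding produced by all-singleton partitions.*

Throughout this subsection, $\lambda\le1$ implies $n\le4^d$. Lemma 2.1 gives $|\mathcal G|\ge(n/2d)^{\lfloor dn/8\rfloor}$, so $N\to\infty$. This proves the last sentence of the lemma.

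By passing to subsequences, we may assume that we are always in the *sparse case* $d\le\log^2n$ or always in the *dense case* $d>\log^2n$. Set

$$s=\begin{cases}512&\text{in the sparse case},\\2&\text{in the dense case},\end{cases}\qquad A=\begin{cases}33&\text{if }d\le n^{1/4},\\ d(d/n)^{1/8}&\text{otherwise}.\end{cases}$$

Note that $A=o(d)$. Call $G$ *typical* if it has the following properties.

- **(T1)** Every permutation of $[n]$ that moves $k$ nodes maps at most $Ak$ edges of $G$ to other edges of $G$.
- **(T2)** In the sparse case, any two nodes are joined by at most two paths of length at most $s$.

**Lemma 3.3.** *The graph $G$ is typical whp.*

*Proof.* The union of three paths with the same ends has more edges than nodes, so (R1) gives (T2).

Suppose $\pi$ moves $k$ nodes and violates (T1). Greedy selection gives $r=\lceil Ak/3\rceil$ pairs $\{e,\pi(e)\}$ consisting of $2r$ distinct edges of $G$. There are at most $kn$ candidates for each $e$. By Lemma 2.1, the probability of this event is at most

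$$\binom{kn}{r}\left(\frac{2d}n\right)^{2r}\le\left(\frac{33d^2}{An}\right)^r\le n^{-2k}.$$

For the last inequality, if $d\le n^{1/4}$, the base is at most $n^{-1/2}$ and $r=11k$. Otherwise the base is $o(1)$ and $A\ge n^{5/32}$. At most $n^k$ permutations move $k$ nodes, so a union bound finishes the proof. ∎

Call a partition *tame* if all parts have at most $s$ nodes and those with fewer than $s$ nodes are connected. Parts of size $s$ are called *blocks* and need not be connected. The *type* of the partition is $(t_2,\dots,t_s)$, where $t_i$ counts its parts of size $i$. The next two lemmas show that each summary is shared by many graphs.

**Lemma 3.4.** *For large $n$, the summary $\sigma$ of a tame partition of a typical graph satisfies $|\operatorname{Aut}\sigma|\le n^{2st_s}$.*

*Proof.* Let $\varphi\in\operatorname{Aut}\sigma$, and suppose the parts it moves contain $k$ nodes. There are $dk$ ordered adjacent pairs $(x,z)$ with $x$ in a moved part. Let $X$ and $Z$ be the parts containing $x$ and $z$. We consider four cases.

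(1) $Z\in\{X,\varphi X\}$. There are at most $2sk$ such pairs.

(2) Case (1) fails, and $Z$ is moved or is a singleton. Lift $\varphi$ to a permutation $\pi$ of the nodes, using independent uniform bijections on moved parts and the identity elsewhere. Some edge joins $\varphi X$ to $\varphi Z$, and $\varphi X\notin\{X,Z\}$. Hence $\pi$ maps $xz$ to a different edge with probability at least $s^{-2}$. Taking expectations in (T1) bounds the number of these ordered pairs by $2s^2Ak$.

(3) $Z$ is fixed and $2\le|Z|<s$. This occurs only in the sparse case. Since $Z$ is connected and adjacent to $\varphi X$, the edge $xz$ starts a path of length at most $s$ that runs through $Z$ and ends in $\varphi X$. By (T2), there are at most $2sk$ such pairs.

(4) $Z$ is a fixed block. There are at most $dst_s$ such pairs.

Together these give $dk\le(4s+2s^2A)k+dst_s$, so $k\le2st_s$. At most $n^{2st_s}$ permutations of the parts have support this small. ∎

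Put $\mu_i=(id)!/(d!)^i$ and $\kappa=(es)^{s+2s^2A}$.

**Lemma 3.5.** *Let $P$ be a tame partition of a typical graph $G$. At least $\prod_{i=2}^s(\mu_i/\kappa^i)^{t_i}$ graphs in $\mathcal G$ have the same edges as $G$ inside each part of $P$ and the same edge count between every two parts.*

*Proof.* Call an edge *solitary* if it is the only edge between two distinct parts. Let $a_x$ count the solitary edges at $x$. In each part $X$, redistribute the ends of the solitary edges so that each node $x$ still receives $a_x$ of them. These choices are independent across parts, and they produce distinct simple $d$-regular graphs.

Let $|X|=i$ and $b_X=\sum_{x\in X}(d-a_x)$. Since $d!/a!\ge(d/e)^{d-a}$, the number of choices at $X$ is

$$\frac{(id-b_X)!}{\prod_{x\in X}a_x!}\ \ge\ \mu_i\,(id)^{-b_X}(d/e)^{b_X}\ \ge\ \mu_i\,(es)^{-b_X}.$$

Suppose the non-singleton parts contain $\nu$ nodes. Permute each part uniformly within itself. Each non-solitary edge between distinct parts is mapped to another edge with probability at least $s^{-2}$. By (T1), there are at most $s^2A\nu$ such edges. Edges inside parts have at most $s\nu$ ends. Thus the sum of $b_X$ over non-singleton parts is at most $(s+2s^2A)\nu$, which proves the claim. ∎

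*Proof of Lemma 3.2.* Fix the summary $\sigma$ of a tame partition of type $t$ in a typical graph. There are $n!/\prod_i(i!)^{t_i}$ ordered partitions of $[n]$ with its sequence of part sizes. By Lemma 3.5, the number of pairs $(G',P')$ with $G'\in\mathcal G$, $P'$ tame, and summary $\sigma$ is at least

$$\frac{n!}{|\operatorname{Aut}\sigma|}\prod_{i=2}^s\left(\frac{\mu_i}{i!\,\kappa^i}\right)^{t_i}.\tag{1}$$

A $d$-regular graph has at most $c_i=n(i-1)!\,d^{i-1}$ connected sets of size $i<s$, and at most $c_s=n^s$ possible blocks. The total number of pairs of type $t$ is therefore at most

$$|\mathcal G|\prod_{i=2}^s\frac{c_i^{t_i}}{t_i!}.\tag{2}$$

Now take any connected partition. Refine it to a tame one by cutting each part of size at least $s$ into blocks and at most $s-1$ singletons. To recover the original summary from the refined one, it suffices for each block to name a leader block of its original part and the leftover singletons of that part. Thus each refined summary accounts for at most $n^{st_s}$ original summaries.

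Divide (2) by (1), apply Lemma 3.4, and include this last factor. The number of original summaries whose refinement has type $t\ne0$ is at most

$$N\prod_{i=2}^s\frac{w_i^{t_i}}{t_i!},\qquad w_i=\frac{c_i\,i!\,\kappa^i}{\mu_i}\ \ (i<s),\qquad w_s=\frac{n^{4s}s!\,\kappa^s}{\mu_s}.\tag{3}$$

We estimate these weights using $\mu_i\ge i^{id}/(id+1)^i$.

In the dense case, $s=2$, and both $\log n$ and $\log\kappa$ are $o(d)$. Hence $w_2=4^{-d+o(d)}$, and (3) sums to $N(e^{w_2}-1)=o(N)$.

In the sparse case, $\kappa$ is a constant. Since $n\le4^d$ and $s=2^9$,

$$w_2=O(\lambda),\qquad w_i\le(4/27)^d\,d^{O(1)}\ \ (3\le i<s),\qquad w_s\le2^{-sd}d^{O(1)}.$$

Types with a part of size at least three thus contribute at most $Ne^{w_2}(e^{w_3+\dots+w_s}-1)=o(N)$.

It remains to count matchings. Fix $j\ge1$, and call a matching of $j$ edges *clean* if at most one edge joins any two of its parts. Cleanliness can be read from the summary, and $\operatorname{Aut}\sigma$ is trivial by Lemma 3.4.

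For a clean matching, the redistribution in Lemma 3.5 has exactly $(2B)^j$ outcomes, so its summary is shared by at least $n!B^j$ pairs. There are at most $|\mathcal G|m^j/j!$ pairs in total, which gives at most $N\lambda^j/j!$ clean summaries. By (R3), only $o(|\mathcal G|m^j)$ pairs are not clean. By (1), they account for $o(N)$ summaries of typical graphs.

Matchings of size $j$ therefore contribute at most $(\lambda^j/j!+o(1))N$. By (3), they also contribute at most $NC^j/j!$ for a constant $C$ and all $j$. Dominated convergence bounds the sum over $j\ge1$ by $(e^\lambda-1+o(1))N$. ∎

### 3.2 Reading a Super Graph with 1-WL

Call a matching $M$ *readable* if it is clean and 1-WL gives all nodes of $G/M$ different colors. In that case, $\operatorname{emb}(G,M)$ determines $G/M$ together with a canonical order of its nodes.

**Lemma 3.6.** *Let $3\le d\le\log n$ and fix $j\ge1$. Then $j$ independent uniform edges of a uniform $G\in\mathcal G$ form a readable matching whp.*

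*Proof.* Let $W$ be the set of their endpoints. By (R3), the edges form a clean matching $M$, the set $W$ spans no other edge, and no node outside $W$ has two neighbors in $W$.

Let $\chi$ be the stable 1-WL coloring of $H=G-W$. It suffices to show that $\chi$ is injective. The size labels distinguish $H$ from the merged nodes, so the stable coloring of $G/M$ refines $\chi$ on $H$. The merged nodes are then distinguished by their disjoint neighborhoods.

**Step 1: A color invariant.** Let $K$ be the smallest ball around $W$ with at least $n^{0.99}$ nodes. By (R2), this ball exists, $|K|\le(d+1)n^{0.99}$, and at least $0.8n^{0.99}$ edges leave it. The neighbors of $W$ are exactly the nodes of degree less than $d$ in $H$. Hence $\chi$ determines the distance to $W$, and $K\setminus W$ is a union of color classes. Put $H'=G-K$.

All walks below are non-backtracking. Let $a$ be the least integer with $L:=(d-1)^a\ge\log^3n$, and let $\ell=\lfloor0.02\log_{d-1}n\rfloor$. Then $L=n^{o(1)}$ and $(d-1)^{\ell-a}=n^{0.02-o(1)}$.

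For a walk $\omega$ of length $a$ in $H'$, consider all its extensions to length $\ell$ in $H'$. Let $f(\omega)$ be the sum, over these extensions, of the number of edges from the last node to $K$. Let $\Phi(x)$ be the set of values $f(\omega)$ for walks starting at $x$, so $|\Phi(x)|\le2L$.

If two nodes have the same stable color, their neighbors can be matched by color. Repeating this matches their walks while preserving prefixes and colors. Hence, for $x,y\in H'$, $\chi(x)=\chi(y)$ implies $\Phi(x)=\Phi(y)$.

**Step 2: Most nodes are good.** Call $x$ *good* if:

1. the ball of radius $2\ell$ around $x$ in $G$ induces a tree; and
2. for every walk of length $a$ from $x$ in $G$, at least half of its extensions to length $\ell$ avoid $K$ entirely.

A node failing condition 1 lies within distance $2\ell$ of a cycle of length at most $4\ell+1$. Since $2d\le(d-1)^3$, the expected number of such nodes is at most $n^{0.28+o(1)}$.

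A uniform walk of length $\ell$ has a uniform position at every step, so it meets $K$ with probability at most $(\ell+1)|K|/n$. Starting from a node that fails condition 2, it meets $K$ with probability at least $1/(3L)$. Thus whp all but $n^{0.99+o(1)}$ nodes are good.

**Step 3: Good nodes have unique colors.** Fix distinct $x,y\in H'$. Call $z$ *private* if, in $H'$, it has distance $\ell$ from $x$, is reached from $x$ by exactly one walk of length $\ell$, and has distance more than $\ell$ from $y$. Call a walk of length $a$ from $x$ *rich* if at least $\frac12(d-1)^{\ell-a}$ of its extensions in $H'$ end at private nodes.

A good $x$ has at least $L$ rich walks. If $\operatorname{dist}_G(x,y)>2\ell$, all its walks are rich. Otherwise, the tree condition shows that the $L$ walks whose first step leads away from $y$ are rich.

We now work in the pairing model, choosing the $j$ edges through $j$ independent uniform half-edges. For fixed $x\ne y$, let $E_{xy}$ be the event that all of the following hold: the pairing is simple, $K$ satisfies the bounds in Step 1, $x,y\notin K$, there are $L$ rich walks, and $\Phi(x)=\Phi(y)$.

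First expose $K$ and all pairs inside it. The set $\Gamma$ of outside half-edges that are paired into $K$ is then a uniform subset of known size, with density $n^{-0.01+o(1)}$.

Next explore $H'$ from $x$ and $y$. For each half-edge at a node of distance less than $\ell$ from $\{x,y\}$, reveal whether it lies in $\Gamma$ and, if it does not, reveal its partner. Also reveal membership in $\Gamma$ at all nodes of distance $\ell$ from $y$. This determines $\Phi(y)$, the private nodes and the rich walks. Every private node still has $d-1$ untouched half-edges. We stop if $E_{xy}$ is already impossible.

Process $L$ rich walks in turn. For each walk $\omega$, reveal membership in $\Gamma$ first at the non-private ends of its extensions and then at the private ends. Its private ends belong to no other walk, so they were not examined at an earlier turn. Only $n^{0.02+o(1)}$ half-edges are ever touched outside $K$. The rest of $\Gamma$ therefore remains uniform among the untouched half-edges, with density $n^{-0.01+o(1)}$.

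Just before the private ends of $\omega$ are examined, $f(\omega)$ is a known number plus a hypergeometric variable of variance $n^{0.01+o(1)}$. It lies in $\Phi(y)$ with conditional probability at most $2Ln^{-0.005+o(1)}\le\frac12$. Thus $\Pr[E_{xy}]\le2^{-L}$.

Summing over $x,y$ and conditioning on simplicity gives a failure probability of at most $n^2\,2^{-\log^3n}e^{O(\log^2n)}=o(1)$.

**Step 4: All nodes have unique colors.** Let $U$ be the set of nodes of $H$ whose color is shared, and suppose $u=|U|>0$. By Steps 2 and 3, $u\le n^{0.99+o(1)}$.

Let $Z$ be the set of nodes of $H-U$ with a neighbor in $U$. A uniquely colored node that is adjacent to one member of a color class is adjacent to all of them. Hence every node of $Z$ has at least two neighbors in $U$.

Let $e_0,e_1,e_2$ count the edges inside $U$, from $U$ to $Z$, and from $U$ to $W$. Then $du=2e_0+e_1+e_2$ and $|Z|\le e_1/2$, so

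$$e_0+e_1+e_2-1.1(u+|Z|)\ \ge\ \frac{du}2-1.1u-0.05e_1\ \ge\ (0.45d-1.1)u\ \ge\ \frac u4.\tag{4}$$

Applying (R2) to $U\cup Z\cup W$ gives $u<9j$.

The $e_0+e_1$ edges form a graph on $U\cup Z$ of minimum degree at least two, so each of its components contains a cycle. The set $Z$ is independent in this graph, so its paths and cycles have length at most $2u<18j$. By (R3), no node of $U$ is adjacent to $W$. Then $e_2=0$, and (4) shows that $U\cup Z$ violates (R2). Therefore $U$ is empty. ∎

### 3.3 Optimal Substructure Extraction

If $M$ is clean, then $(G,M)$ is recovered from $Q=G/M$ by dividing the $2d-2$ edges at each merged node into two unordered halves. We call such a division a *split*. Each merged node has $B$ splits, so at most $B^{|M|}$ isomorphism classes of clean pairs $(G,M)$ give the same $Q$.

**Lemma 3.7.** *For $3\le d=o(n)$, some equivariant extractor that only contracts a matching identifies at least a fraction $\min\{1,e^\lambda-1\}-o(1)$ of $\mathcal G$.*

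*Proof.* If $d>\log n$, then $\lambda=o(1)$ and there is nothing to prove. Otherwise, fix $J$ and put

$$\Lambda=\sum_{j=1}^J\frac{\lambda^j}{j!},\qquad\theta=\min\{1,1/\Lambda\}.$$

Form a bipartite multigraph. Its left side contains one representative of each asymmetric isomorphism class in $\mathcal G$. Its right side contains the isomorphism classes of super graphs. For each representative $G$ and each readable matching $M$ with $1\le|M|\le J$, join $G$ to $G/M$ by an edge of weight $\theta B^{-|M|}$.

The weight at a left vertex is at most $\theta\sum_{j=1}^Jm^j/(j!B^j)=\theta\Lambda\le1$. Different matchings of an asymmetric graph give non-isomorphic pairs, so the weight at a right vertex is at most $\theta\le1$. By Lemma 3.6 and asymmetry, the total weight is

$$\sum_{j=1}^J\theta B^{-j}\,(1-o(1))N\frac{m^j}{j!}=(1-o(1))\min\{1,\Lambda\}\,N.$$

The bipartite matching polytope is integral, so the multigraph has a matching at least this large.

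For a graph in a matched class, contract the corresponding $M$, transported by the unique isomorphism from the representative. For any other graph, return singletons. This extractor is equivariant, and readability gives each matched class its own embedding. Each such class has probability $1/N$. Letting $J$ grow sufficiently slowly completes the proof. ∎

This construction is not efficient. Below the critical window, hashing can replace the bipartite matching.

**Theorem 3.8.** *Suppose $d\ge3$ and $\lambda\to\infty$. There is a polynomial-time extractor with a seed of polynomial length that is equivariant for every seed and contracts at most one edge. For all but an $o(1)$ fraction of seeds, it identifies a $1-o(1)$ fraction of $\mathcal G$.*

*Proof.* Here $d\le\log n$ and $B\le m$ for large $n$. For a readable edge $e$, let $\operatorname{code}(e)$ be the adjacency matrix of $G/e$ in canonical order. Use this order to number the $B$ splits of the merged node, and let $i(e)$ be the number of the split present in $G$.

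Let $b=\lceil\log B\rceil$. The seed is a uniform affine map $h$ over $\mathbb F_2$ from codes to $\{0,1\}^b$. *Accept* a readable edge if $h(\operatorname{code}(e))=i(e)$. If exactly one accepted edge has the least code among accepted edges, contract it. Otherwise return singletons. This rule is equivariant and runs in polynomial time.

If an edge is contracted, the embedding determines its code, and $h$ then supplies the split. So $G$ is identified.

By Lemma 3.6, whp $G$ is asymmetric and has at least $m/2$ readable edges. Fix such a graph. Edges with different codes are accepted pairwise independently. Edges with equal codes have different split numbers, by asymmetry, and cannot both be accepted. The number of accepted edges therefore has mean at least $\lambda/4$ and variance at most its mean. By Chebyshev's inequality, an edge is contracted with probability at least $1-4/\lambda$. Averaging over $G$ and applying Markov's inequality to the seed proves the theorem. ∎

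## 4 Implications

**Task-Agnostic OOD Detection.** SGOOD chooses its substructures independently of the task. To model this, fix the extractor first, and then label each isomorphism class in $\mathcal G$ as in-distribution (ID) or OOD. The test graph is uniform in $\mathcal G$. The classifier may be any function of the embedding, chosen with knowledge of all labels.

**Corollary 4.1.** *Let $3\le d=o(n)$. If $\lambda\ge\ln2$, one extractor allows accuracy $1-o(1)$ for every labeling. If $\lambda\to0$ and the labels are independent fair coins, then for every extractor the expected optimal accuracy is $\frac12+o(1)$.*

*Proof.* The first claim follows from Lemma 3.7. For the second, let $\xi_c=\pm1$ be the label of class $c$, and let $q(c,z)$ be the joint probability of class $c$ and embedding $z$. The optimal accuracy is

$$\frac12+\frac12\sum_z\Big|\sum_c\xi_c\,q(c,z)\Big|.$$

Atypical classes contribute $o(1)$. By Lemma 3.2, typical classes produce $R=o(N)$ embeddings. Since $q(c,z)\le1/N$, two applications of Cauchy–Schwarz bound their expected contribution by

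$$\sum_z\Big(\sum_cq(c,z)^2\Big)^{1/2}\le\sum_z\Big(\frac1N\sum_cq(c,z)\Big)^{1/2}\le\sqrt{R/N}=o(1).\qquad∎$$

**Separating All Regular Graphs.** For $d=2$, using connected components as substructures separates all graphs, so the conclusion of the 2-regular lemma in [1] is attainable.

It does not hold for exact modularity maximization. Consider $C_{36}$ and $2C_{18}$. A part that is a $k$-node path contributes $1/36+k^2/36^2\ge k/108$ to one minus the modularity, with equality only at $k=6$. An uncut cycle of length $k\in\{18,36\}$ contributes $k^2/36^2>k/108$. Both graphs therefore split into six paths of six nodes, and their super graphs $C_6$ and $2C_3$ are 1-WL equivalent.

At a sufficiently large constant degree, no change of extractor gives complete separation.

**Corollary 4.2.** *There is a constant $d_0$ with the following property. For each fixed $d\ge d_0$ and all large $n$ with $nd$ even, there is a family $\mathcal F_n$ of pairwise non-isomorphic $d$-regular graphs on $n$ nodes whose connected partitions have only $o(|\mathcal F_n|)$ embeddings in total.*

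*Proof.* Apply Lemma 3.2 with $n_0=2d^2$ nodes and $d\to\infty$. Then $\lambda\to0$. The connected typical graphs form $u\ge(1-o(1))N$ isomorphism classes and have $r=o(N)$ embeddings. Choose $d_0$ so that $u>r$ for all $d\ge d_0$, and fix such a $d$.

Write $n=kn_0+n'$ with $d<n'\le d+n_0$. Let $\mathcal F_n$ consist of all disjoint unions of $k$ of these graphs, with repetition allowed, together with one fixed $d$-regular graph on $n'$ nodes. Then $|\mathcal F_n|=\binom{k+u-1}{u-1}=\Theta(k^{u-1})$.

A connected partition respects components, and the embedding of a union is determined by the multiset of embeddings of its components. Hence $\mathcal F_n$ has only $O(k^{r-1})$ embeddings. ∎

## 5 Related Work

**Expressive Graph Pooling.** Bianchi and Lachi [8] give conditions under which pooling preserves the power of message passing. Lachi et al. [9] give conditions under which it increases that power, and Diehl [10] introduced pooling by edge contraction. Sbicego, Dong and Thanou [11] show that, for suitable partitions, processing the substructures is strictly stronger than collapsing them. These works and [1] are the closest to ours. They give sufficient conditions and separating examples, whereas Theorem 3.1 optimizes over all connected partitions and has matching bounds. Reconstruction from contractions has also been studied when a whole collection of contracted graphs is given [12]. Our decoder sees only one.

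**Identification of Random Regular Graphs.** Bollobás [13] distinguishes nodes by distance statistics, an idea that also underlies Lemma 3.6. Isaev et al. [14] prove that, for sufficiently large $d\le n/2$, whp every nontrivial initial coloring refines to an injective one. They also use hypergeometric anti-concentration. Lemma 3.6 differs in that it concerns a contracted graph and includes $d=3$. Their results imply that triangle counts followed by 1-WL identify almost all graphs in the range where every SGOOD extractor fails. Property (T1) is a form of the robust asymmetry studied by Kim, Sudakov and Vu [15]. The hashing in Theorem 3.8 applies the random binning idea of information theory [16].

## 6 Conclusion

On featureless random $d$-regular graphs with $3\le d=o(n)$, the best choice of connected substructures lets SGOOD recover its input with probability $\min\{1,e^\lambda-1\}+o(1)$. Well below degree $\frac12\log n$, the choice of one edge can encode everything that its contraction erases. Well above that degree, no connected partition can compensate for the loss.

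These results are asymptotic and concern expressive power, not training or graphs with informative features. Two questions remain open: whether an efficient extractor attains the optimum inside the critical window, and what is the least degree at which no extractor separates all regular graphs.
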